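\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mSig}{\mathbf{\Sigma}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\PT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
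\newcommand{\hk}{\hat\kappa}
\newcommand{\hks}{\hat\kappa^\star}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\title{The handicap number of a typical sufficient matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running time of interior point algorithms for Linear Complementarity Problems (LCPs) with a sufficient matrix $\mM$ is governed by the handicap number $\hk(\mM)$. This number can be exponential in the input size, even after the best diagonal rescaling. We ask how large it is for a typical sufficient matrix. Let $\mM$ be uniformly distributed among the $n\times n$ sufficient matrices with entries in $[-1,1]$, or let it be a Gaussian matrix conditioned on being sufficient. We prove that $\hk(\mM)\le n^{O(1)}/\eps^2$ with probability at least $1-\eps$, for every $\eps\ge2^{-n}$. Thus, for all but an inverse polynomial fraction of sufficient matrices, the LCP is solvable in polynomial time for every right-hand side. We also show that Lemke's algorithm with a random covering vector takes an expected polynomial number of pivots, even if the right-hand side is chosen adversarially after seeing $\mM$.

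These results are not explained by hidden convexity: in the Gaussian model, only an $e^{-\Omega(n^2)}$ fraction of sufficient matrices can be rescaled to a positive semidefinite matrix. The main obstacle in the proofs is that sufficiency is an exponentially rare event. We overcome it by comparing the volumes of the sets of sufficient matrices in consecutive dimensions.
\end{abstract}

\section{Introduction}
Given $\mM\in\R^{n\times n}$ and $q\in\R^n$, the Linear Complementarity Problem asks for vectors $x,s\in\R^n$ with
\begin{equation}\tag{LCP$(\mM,q)$}
s=\mM x+q\,,\quad x^\top s=0\,,\quad x,s\ge\0\,.
\end{equation}
If $\mM$ is a \emph{$\Pm$-matrix}, that is, if all its principal minors are positive, then there is a unique solution for every $q$. No polynomial-time algorithm is known for finding it. The classical algorithm of Lemke may need exponentially many pivots on such instances \cite{murty}. See \cite{cps} for background.

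\paragraph{The handicap number}
The \emph{handicap number} $\hk(\mM)$ is the least $\kappa\ge0$ such that
\begin{equation}\label{eq:handicap}
x^\top\mM x+4\kappa\sum_{i:\,x_i(\mM x)_i>0}x_i(\mM x)_i\ge0\qquad\forall x\in\R^n\,,
\end{equation}
and it is $\infty$ if there is no such $\kappa$. It vanishes exactly for the (not necessarily symmetric) positive semidefinite (PSD) matrices. By V\"aliaho's theorem \cite{valiaho}, it is finite exactly for the \emph{sufficient} matrices, and the reader may take this as their definition. Every $\Pm$-matrix is sufficient.

Kojima, Megiddo, Noma, and Yoshise \cite{kmny} solve sufficient LCPs by an interior point algorithm (IPA) in time polynomial in the input size and linear in $\hk(\mM)$. Ma, V\'egh, and Vladu \cite{mvv} recently improved the dependence to $\sqrt{1+\hk(\mM)}$. E.-Nagy and V\'egh \cite{env} showed that $\hk(\mM)$ can be replaced by the \emph{optimized handicap number}
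\[
\hks(\mM)\coloneqq\inf\{\hk(\mD\mM)\mid \mD\text{ positive diagonal}\}\,.
\]
None of these bounds is polynomial in the worst case. De Klerk and E.-Nagy \cite{dke} found $0,\pm1$ matrices with exponential handicap number. For rational sufficient matrices of encoding length $L$, \cite{env} proves $\hk(\mM)\le2^{O(nL)}$, and gives a $3\times3$ family in which $\hks(\mM)$ is exponential in $L$.

\paragraph{Typical sufficient matrices}
These examples are carefully constructed, and one may wonder whether they are the rule or the exception. \emph{How large are $\hk(\mM)$ and $\hks(\mM)$ for most sufficient matrices?} To our knowledge, this question has not been studied. Polynomial bounds are known for structured families, such as the matrices of stochastic games with discount factor bounded away from one \cite{hij}. Constructions of sufficient test matrices are studied in \cite{eipvz}. We weigh all sufficient matrices equally.

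\begin{definition}\label{def:model}
Let $\|\cdot\|$ be the maximum entry norm, the spectral norm, or the Frobenius norm. A \emph{random sufficient matrix} is drawn from the normalized Lebesgue measure on the sufficient matrices $\mM\in\R^{n\times n}$ with $\|\mM\|\le1$.
\end{definition}

With the Frobenius norm, this is a matrix of independent Gaussian entries conditioned on being sufficient, up to a positive scalar factor. Such a factor does not affect $\hk$, $\hks$, or the pivots of Lemke's algorithm.

The conditioning is the source of the difficulty. A Gaussian matrix is sufficient with probability at most $2^{-n}$, since its diagonal must be nonnegative, and the evident lower bound is only $e^{-O(n^2)}$. Hence a property that holds for almost all matrices could still fail for all sufficient ones. Moreover, the conditioning ties the entries together through $2^n-1$ polynomial inequalities.

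Average-case analyses of Lemke's algorithm go back to Smale \cite{smale}. Todd \cite{todd} and Adler and Megiddo \cite{am} obtained quadratic bounds for a lexicographic version under sign-invariance assumptions. Those analyses average over $q$ as well as over $\mM$, and they do not bound the handicap number. In our results, only the matrix is random, and the guarantees hold for all $q$ at once.

\subsection{Our contributions}
Our main result is that the handicap number is typically polynomial, without any rescaling.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $n$ and all $\eps\in[2^{-n},1]$. With probability at least $1-\eps$, a random sufficient matrix $\mM$ satisfies
\[
\hk(\mM)\le n^C/\eps^2\,.
\]
On the same event, every $\mM'$ with $\max_{i,j}|\mM'_{ij}-\mM_{ij}|\le\eps/n^C$ is a $\Pm$-matrix and satisfies the same bound.
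\end{restatable}

The second statement allows us to round $\mM$ to $O(\log(n/\eps))$ bits per entry. With probability $1-\eps$, the IPA of \cite{kmny} then solves the LCP for every rational $q$ in time polynomial in the input size and $1/\eps$. With the IPA of \cite{mvv}, the dependence on $1/\eps$ is nearly linear.

We sketch the proof. It suffices to bound the largest entry $\gamma(\mM)$ in any principal pivotal transform of $\mM$. The diagonal entries of these transforms are ratios of neighbouring principal minors; let $\beta(\mM)$ be the largest such ratio. A transformation that averages the principal minors and almost preserves volume shows that $\beta(\mM)$ is typically polynomial. This is not enough: the matrices of \cite{dke} have $\beta(\mM)=1$. However, we show that $\gamma(\mM)$ can be much larger than $\beta(\mM)$ only if some set of about $2n/3$ columns of $(\mM,\mI_n)$ or of $(\mM^\top,\mI_n)$ is nearly linearly dependent.

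Such a dependence imposes about $n/3$ constraints on a single column or row of $\mM$. To see that it is unlikely for a sufficient matrix, we need to know that the requirement of sufficiency costs only a factor $n^{-O(n)}$ in volume per added row and column. This is the key statement, Proposition~\ref{prop:extension}. The obvious way to prove it is to use a polynomial bound on $\gamma(\mM)$ in the previous dimension, which would be circular. Instead, we show that any new row and column are admissible as long as they are nearly orthogonal to all the near-dependences. A counting argument shows that this leaves enough room for all matrices outside a set of volume $n^{-4n^2}$. That set is small enough to survive the conditioning.

The bound on $\gamma(\mM)$ also applies to pivoting. Let $\operatorname{piv}(\mM,q,\xi)$ denote the number of pivots of Lemke's algorithm on $\LCP(\mM,q)$ with covering vector $\xi$.

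\begin{restatable}{theorem}{thmlemke}\label{thm:lemke}
Let $\mM$ be a random sufficient matrix, and let $\xi$ be uniformly distributed in $[0,1]^n$. Then
\[
\Ex_{\mM}\Big[\,\sup_{q\in\R^n}\Ex_\xi\operatorname{piv}(\mM,q,\xi)\Big]\le n^{O(1)}\,.
\]
\end{restatable}

One might suspect that typical sufficient matrices are easy because they are PSD matrices in disguise. For instance, the matrices of \cite{dke} have $\hks(\mM)=0$ \cite{env}. Our last result shows that this is very far from true.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$, a Gaussian matrix $\mG$ conditioned on being sufficient satisfies $\hks(\mG)\ge c$ with probability at least $1-e^{-cn^2}$.
\end{restatable}

Hence $c\le\hks\le\hk\le n^{O(1)}$ with high probability in the Gaussian model. The proof of Theorem~\ref{thm:lower} first shows that rescaling adds almost no volume to the set of PSD matrices. It then shows that a matrix with a slightly indefinite symmetric part is usually still a $\Pm$-matrix, thanks to its skew-symmetric part.

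\paragraph{Organization}
Section~\ref{sec:prelim} collects the tools on principal pivots, and bounds $\hk(\mM)$ in terms of $\gamma(\mM)$. Theorems~\ref{thm:main}, \ref{thm:lemke}, and~\ref{thm:lower} are proved in Sections~\ref{sec:main}, \ref{sec:lemke}, and~\ref{sec:lower}, respectively. Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\bar J=[n]\setminus J$ for $J\subseteq[n]$. The unit vectors are $e^1,\dots,e^n$, and $u\circ v$ is the coordinatewise product. The $i$-th row of $\mM$ is $\mM_i$, and its $j$-th column is $\mM_{\cdot j}$. The empty matrix has determinant $1$. Distances are Euclidean. Throughout, $n$ is assumed to be larger than a suitable absolute constant.

\paragraph{The probability space}
Let $\Pm$ be the class of $\Pm$-matrices. We use the following characterization \cite[Theorem 3.3.4]{cps}: $\mM\in\Pm$ if and only if $x\circ(\mM x)\le\0$ implies $x=\0$. Sufficient matrices have nonnegative principal minors \cite{kmny}, so those outside $\Pm$ form a null set. A random sufficient matrix is therefore uniformly distributed on
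\[
\Omega_n\coloneqq\{\mM\in\Pm\cap\R^{n\times n}\mid\|\mM\|\le1\}\,,\qquad\text{and we set}\quad v_n\coloneqq\vol(\Omega_n)\,.
\]
The norms in Definition~\ref{def:model} satisfy $\max_{i,j}|\mM_{ij}|\le\|\mM\|\le\sum_{i,j}|\mM_{ij}|$. They are unchanged by transposition and by padding with zeros, and they do not increase when passing to a submatrix. In particular, $\mM^\top$ has the same distribution as $\mM$.

A matrix with diagonal entries in $[\frac1{4n},\frac1{2n}]$ and other entries in $[-\frac1{4n^2},\frac1{4n^2}]$ is strictly diagonally dominant and belongs to $\Omega_n$. Hence
\begin{equation}\label{eq:vn}
v_n\ge n^{-3n^2}\,.
\end{equation}

\paragraph{Principal pivotal transforms}
For $\mM\in\Pm$ and $J\subseteq[n]$, let
\[
\PT_J(\mM)\coloneqq\begin{pmatrix}\mM_{JJ}^{-1}&-\mM_{JJ}^{-1}\mM_{J\bar J}\\ \mM_{\bar JJ}\mM_{JJ}^{-1}&\mM_{\bar J\bar J}-\mM_{\bar JJ}\mM_{JJ}^{-1}\mM_{J\bar J}\end{pmatrix}.
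\]
We call $((\mM x)_J,x_{\bar J})$ the \emph{nonbasic part} of $(x,\mM x)$, and $(x_J,(\mM x)_{\bar J})$ its \emph{basic part}. Both are indexed by $[n]$. The nonbasic part can be prescribed arbitrarily, and $\mB=\PT_J(\mM)$ maps it to the basic part. Let $\mSig$ be the diagonal matrix with entries $1$ on $J$ and $-1$ on $\bar J$. Then
\begin{equation}\label{eq:ppt}
\PT_J(\mM^\top)=\mSig\mB^\top\mSig\qquad\text{and}\qquad\det\mB_{II}=\frac{\det\mM_{I\triangle J,I\triangle J}}{\det\mM_{JJ}}\quad\forall I\subseteq[n]\,.
\end{equation}
The first identity can be read off the definition, and the second is Tucker's formula \cite[Section 4.1]{cps}. Define
\[
\gamma(\mM)\coloneqq\max_{J,i,j}|\PT_J(\mM)_{ij}|\,,\qquad\beta(\mM)\coloneqq\max_{J,i}\PT_J(\mM)_{ii}\,.
\]
By \eqref{eq:ppt}, $\beta(\mM)$ is the largest ratio of two principal minors whose index sets differ in one element. Thus $\gamma(\mM)\ge\beta(\mM)\ge1$.

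\paragraph{An error bound}
The next lemma is a variant of known error bounds for $\Pm$-matrix LCPs \cite{mp,cx}. We include a proof.

\begin{lemma}\label{lem:error}
Let $\mM\in\Pm$ and $s=\mM x+q$. Put $r_i=\min\{|x_i|,|s_i|\}$ if $x_is_i>0$, and $r_i=0$ otherwise. Then $\|(x,s)\|_\infty\le\gamma(\mM)(\|r\|_1+\|q\|_1)$.
\end{lemma}
\begin{proof}
Choose $t\in[0,1]^n$ such that $p_i\coloneqq t_is_i+(1-t_i)x_i$ satisfies $|p_i|=r_i$ for all $i$. With $\mT=\diag(t)$, we have
\[
(\mT\mM+\mI_n-\mT)x=p-\mT q\,.
\]
Keep $p$ fixed and regard $t$ as a parameter. The $i$-th equation is affine in $t_i$, and the other equations do not involve $t_i$. Hence the determinants in Cramer's rule are multi-affine in $t$. When $t$ is the indicator vector of $J$, the denominator is $\det\mM_{JJ}>0$; let $x^J$ be the solution in this case. It follows that $x$ is a convex combination of the $x^J$. Then $s$ is the same convex combination of the vectors $s^J=\mM x^J+q$. Now
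\[
(s^J_J,x^J_{\bar J})=p\qquad\text{and}\qquad(x^J_J,\,s^J_{\bar J}-q_{\bar J})=\PT_J(\mM)(p_J-q_J,\,p_{\bar J})\,,
\]
so every pair $(x^J,s^J)$ satisfies the claimed bound.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\mM\in\Pm$ and $\gamma=\gamma(\mM)$.
\begin{enumerate}[(a)]
\item\label{it:kappa} If $\sum_{i,j}|\mE_{ij}|\le1/(2\gamma)$, then $\mM+\mE\in\Pm$ and $\hk(\mM+\mE)\le n^2\gamma^2$.
\item\label{it:lip} If $(x,s)$ solves $\LCP(\mM,q)$ and $(x',s')$ solves $\LCP(\mM,q')$, then $\|(x-x',s-s')\|_\infty\le\gamma\|q-q'\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For \eqref{it:kappa}, let $s=(\mM+\mE)x$, and apply Lemma~\ref{lem:error} with $q=\mE x$. Since $\gamma\|q\|_1\le\|x\|_\infty/2$, we get $\|(x,s)\|_\infty\le2\gamma\|r\|_1$. If $x\circ s\le\0$, then $r=\0$ and so $x=\0$. Hence $\mM+\mE\in\Pm$. In general,
\[
-x^\top s\le4n\gamma^2\|r\|_1^2\le4n^2\gamma^2\|r\|_2^2\le4n^2\gamma^2\sum_{i:\,x_is_i>0}x_is_i\,.
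\]
For \eqref{it:lip}, note that $(x-x')\circ(s-s')\le\0$. So Lemma~\ref{lem:error} applies to the differences with $r=\0$.
\end{proof}

\section{Bounding the handicap number of a random matrix}\label{sec:main}
Theorems~\ref{thm:main} and~\ref{thm:lemke} will both follow from the next statement.

\begin{theorem}\label{thm:gamma}
There is an absolute constant $C_0$ such that a random sufficient matrix satisfies
\[
\Pr[\gamma(\mM)>n^{C_0}/\eps]\le\eps\qquad\forall\eps\in[2^{-n},1]\,.
\]
\end{theorem}

\subsection{Ratios of principal minors}
We begin with the diagonal entries of the pivotal transforms.

\begin{lemma}\label{lem:beta}
A random sufficient matrix satisfies $\Pr[\beta(\mM)>t]\le14n^5/t$ for all $t>0$.
\end{lemma}
\begin{proof}
We may assume $t\ge14n^5$. Put $\eta=2/t$. For $\mM\in\Omega_n$, define
\[
\Phi(\mM)\coloneqq(\mM+\eta\mI_n)(\mI_n+\eta\mM)^{-1}=\eta^{-1}\mI_n-(\eta^{-1}-\eta)(\mI_n+\eta\mM)^{-1}\,.
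\]
Let $\mT$ be the diagonal matrix with entries $1$ on $J$ and $0$ on $\bar J$. Then $\det\Phi(\mM)_{JJ}=\det(\mT\Phi(\mM)+\mI_n-\mT)$. Multiplying by $\mI_n+\eta\mM$ and expanding row by row, we obtain
\[
\det\Phi(\mM)_{JJ}\cdot\det(\mI_n+\eta\mM)=\det\big(\mT(\mM+\eta\mI_n)+(\mI_n-\mT)(\mI_n+\eta\mM)\big)=\sum_{I\subseteq[n]}\eta^{|I\triangle J|}\det\mM_{II}\,.
\]
All terms are positive, and changing $J$ by one element multiplies each term by $\eta^{\pm1}$. Hence $\Phi(\mM)\in\Pm$ and $\beta(\Phi(\mM))\le1/\eta$.

Next, $\Phi(\mM)-\mM=\eta(\mI_n-\mM^2)(\mI_n+\eta\mM)^{-1}$. The absolute row sums of $\mM$ are at most $n$, so those of $\Phi(\mM)-\mM$ are at most $2\eta(1+n^2)$. Thus $\|\Phi(\mM)\|\le1+4n^3\eta\le2$. Consequently, the injective map $\Psi\coloneqq\Phi/(1+4n^3\eta)$ sends $\Omega_n$ into $\{\mM\in\Omega_n\mid\beta(\mM)\le t\}$.

The derivative of $\Phi$ at $\mM$ is the linear map $\mE\mapsto(1-\eta^2)(\mI_n+\eta\mM)^{-1}\mE(\mI_n+\eta\mM)^{-1}$. Also, $\det(\mI_n+\eta\mM)\le(1+n\eta)^n$. The Jacobian determinant of $\Psi$ is therefore at least
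\[
(1-\eta^2)^{n^2}(1+n\eta)^{-2n^2}(1+4n^3\eta)^{-n^2}\ge1-7n^5\eta\,.
\]
It follows that $\vol(\Psi(\Omega_n))\ge(1-14n^5/t)v_n$.
\end{proof}

\subsection{From the diagonal to all entries}
For the rest of this section, let $k\coloneqq\lfloor n/3\rfloor$.

\begin{lemma}\label{lem:rows}
Let $\mM\in\Pm$ and $\mB=\PT_J(\mM)$. Then $\mB$ has $k$ rows, each of which contains at least $k$ entries of absolute value at most $\beta(\mM)$.
\end{lemma}
\begin{proof}
Let $\beta=\beta(\mM)$, and call an entry \emph{small} if its absolute value is at most $\beta$. The diagonal entries are small. For $i\ne j$, we have
\[
\mB_{ij}\mB_{ji}=\mB_{ii}\mB_{jj}-\det\mB_{\{i,j\},\{i,j\}}\,.
\]
By \eqref{eq:ppt}, both terms on the right lie in $(0,\beta^2]$. Hence at least one of $\mB_{ij}$ and $\mB_{ji}$ is small. Let $U$ be the set of rows with fewer than $k$ small entries. At least half of the entries of $\mB_{UU}$ are small, so $|U|^2/2\le k|U|$. Therefore $n-|U|\ge n-2k\ge k$.
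\end{proof}

The inequality $|\mB_{ij}\mB_{ji}|\le\beta^2$ is an elementary relative of Rump's bounds on cycle products \cite{rump}, which were brought to the analysis of IPAs in \cite{mvv}. We only need cycles of length two.

We now introduce the near-dependences mentioned in the introduction. They play the role that compressible vectors play in the theory of random matrices \cite{rv}. For $\mM\in[-1,1]^{n\times n}$, let
\[
\cS(\mM)\coloneqq\{x\in\R^n\mid\text{at least $n+k$ of the $2n$ entries of $(x,\mM x)$ lie in $[-1,1]$}\}\,,
\]
and let $\sigma(\mM)\coloneqq\sup\{\|x\|_\infty\mid x\in\cS(\mM)\}$. The unit vectors belong to $\cS(\mM)$, so $\sigma(\mM)\ge1$.

\begin{lemma}\label{lem:deterministic}
Every $\mM\in\Omega_n$ satisfies $\gamma(\mM)\le n^2\sigma(\mM)\sigma(\mM^\top)\beta(\mM)$.
\end{lemma}
\begin{proof}
Let $\mB=\PT_J(\mM)$. Suppose that column $j$ of $\mB$ has $k$ entries of absolute value at most $t$, where $t\ge1$. Take the pair $(x,\mM x)$ with nonbasic part $e^j$. Its basic part is $\mB_{\cdot j}$, so $x/t\in\cS(\mM)$. Thus $\|x\|_\infty\le t\sigma(\mM)$, and all entries of $\mB_{\cdot j}$ have absolute value at most $nt\sigma(\mM)$. By \eqref{eq:ppt}, the same holds for the rows of $\mB$, with $\sigma(\mM^\top)$ in place of $\sigma(\mM)$.

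In particular, all entries in the $k$ rows given by Lemma~\ref{lem:rows} have absolute value at most $t=n\beta(\mM)\sigma(\mM^\top)$. So every column of $\mB$ has $k$ entries bounded by this $t$, and the lemma follows.
\end{proof}

\subsection{Adding a row and a column}
To bound $\sigma(\mM)$, we need to compare consecutive dimensions.

\begin{restatable}{proposition}{propext}\label{prop:extension}
For all sufficiently large $n$, we have $v_{n+1}\ge n^{-610n}v_n$.
\end{restatable}

The new row and column will be taken from the polar sets of $\cS(\mM)$ and $\cS(\mM^\top)$, where
\[
\cS(\mM)^\circ\coloneqq\{b\in\R^n\mid|\pr bx|\le1\ \ \forall x\in\cS(\mM)\}\subseteq[-1,1]^n\,.
\]
The point of the next lemma is that its bound involves $\beta(\mM)$ and not $\gamma(\mM)$.

\begin{lemma}\label{lem:border}
Let $\mM\in\Omega_n$, $a\in\cS(\mM^\top)^\circ$, and $b\in\cS(\mM)^\circ$. Then $|b_J^\top\mM_{JJ}^{-1}a_J|\le2\beta(\mM)$ for all $J\subseteq[n]$.
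\end{lemma}
\begin{proof}
Let $\beta=\beta(\mM)$, $\mB=\PT_J(\mM)$, and $x=(\mM_{JJ}^{-1}a_J,\0_{\bar J})$. The nonbasic part of $(x,\mM x)$ is $(a_J,\0_{\bar J})$, whose entries lie in $[-1,1]$. The $i$-th entry of the basic part is $w_i\coloneqq\sum_{j\in J}\mB_{ij}a_j$.

Let $i$ be one of the $k$ rows given by Lemma~\ref{lem:rows}. Take the pair $(y,\mM^\top y)$ with nonbasic part $e^i$. By \eqref{eq:ppt}, its basic part is $\mSig\mB^\top\mSig e^i$, which agrees with row $i$ of $\mB$ up to signs. Hence $y/\beta\in\cS(\mM^\top)$, and so $|\pr ay|\le\beta$. Further, $y_j=\mSig_{ii}\mB_{ij}$ for $j\in J$, and $y_{\bar J}=e^i_{\bar J}$. Thus $\pr ay=w_i$ if $i\in J$, and $\pr ay=a_i-w_i$ otherwise. In both cases, $|w_i|\le\beta+1\le2\beta$.

This holds for $k$ indices $i$, so $x/(2\beta)\in\cS(\mM)$. Therefore $|\pr bx|\le2\beta$, as claimed.
\end{proof}

We next show that the polar set is large, apart from an exceptional set that is negligible even in comparison with \eqref{eq:vn}. Sufficiency plays no role here.

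\begin{lemma}\label{lem:polar}
The matrices $\mM\in[-1,1]^{n\times n}$ with $\vol(\cS(\mM)^\circ)<n^{-300n}$ form a set of volume at most $n^{-4n^2}$.
\end{lemma}
\begin{proof}
Let $\Lambda(\mM)$ be the set of all $z\in\Z^n$ for which there are $I,R\subseteq[n]$ with
\begin{equation}\label{eq:lambda}
\supp(z)\subseteq I\,,\qquad|R|\ge|I|+k\,,\qquad|\mM_iz|\le2n\quad\forall i\in R\,.
\end{equation}
This set contains $ne^1,\dots,ne^n$. Discarding a null set, we assume that all minors of $\mM$ are nonzero; then $\Lambda(\mM)$ is finite.

Every $x\in\cS(\mM)$ is within distance $\sqrt n$ of $\Lambda(\mM)$. To see this, take $I=\{i\mid|x_i|>1\}$ and $R=\{i\mid|\mM_ix|\le1\}$. Then $n-|I|+|R|\ge n+k$. Round $x_i$ down for $i\in I$, and replace the other entries by $0$.

\paragraph{A box inside the polar set.}
Choose $z^1,\dots,z^n\in\Lambda(\mM)$ greedily, so that $z^j$ maximizes the distance from $L_{j-1}\coloneqq\operatorname{span}(z^1,\dots,z^{j-1})$. Let $h_j$ be this distance, and let $u^1,\dots,u^n$ be the orthonormal basis obtained by the Gram--Schmidt process. Then $h_1\ge\dots\ge h_n\ge\sqrt n$, where the last inequality holds because $|\pr{ne^i}{u^n}|\ge\sqrt n$ for some $i$.

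Every $z\in\Lambda(\mM)$ has $|\pr z{u^j}|\le h_j$. Hence every $x\in\cS(\mM)$ has $|\pr x{u^j}|\le2h_j$. It follows that $\cS(\mM)^\circ$ contains the box $\{b\mid|\pr b{u^j}|\le1/(2nh_j)\ \forall j\}$, whose volume is $n^{-n}/\prod_jh_j$.

Put $m\coloneqq\lfloor k/2\rfloor$, so that $n/7\le m-1<n/6$. For $j\le m$, let $H_j\ge1$ be the power of two with $H_j\le h_j<2H_j$. Let $V\coloneqq H_1\cdots H_m$. Since the $h_j$ are nonincreasing, $\prod_{j\le n}h_j\le(2^mV)^7$. If $V<n^{42n}$, this gives $\vol(\cS(\mM)^\circ)\ge n^{-300n}$. It remains to bound the volume of the matrices with $V\ge n^{42n}$.

\paragraph{Counting the sequences.}
Fix the values $H_j>\sqrt n/2$ and the sets $I_j,R_j$ that certify \eqref{eq:lambda} for $z^j$, for all $j\le m$. We count the integer sequences $z^1,\dots,z^m$ with
\[
\supp(z^j)\subseteq I_j\,,\qquad\dist(z^j,L_{j-1})\ge H_j\,,\qquad\dist(z^j,L_{l-1})<2H_l\quad\forall l\le j\,.
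\]
The greedy sequence has these properties, and they do not refer to $\mM$.

Given $z^1,\dots,z^{j-1}$, group the candidates for $z^j$ by the values $\lfloor\pr{z^j}{u^l}\rfloor$ for $l<j$. There are at most $\prod_{l<j}4H_l\le4^mV$ groups. The difference of two candidates in one group has a component of length at most $\sqrt m\le2H_j$ in $L_{j-1}$, and a component of length at most $4H_j$ orthogonal to it. Hence each group has at most $(12H_j+1)^{|I_j|}\le(13H_j)^{|I_j|}$ members. The number of sequences is thus at most
\begin{equation}\label{eq:count}
52^{n^2}V^m\prod_{j\le m}H_j^{|I_j|}\,.
\end{equation}

\paragraph{The volume for one sequence.}
Fix such a sequence, and complete $u^1,\dots,u^m$ to an orthonormal basis. We write the rows of $\mM$ in this basis. Each coordinate of $\mM_i$ lies in $[-\sqrt n,\sqrt n]$. Suppose that $i\in R_j$. Then $|\mM_iz^j|\le2n$ confines the $j$-th coordinate of $\mM_i$, given the earlier ones, to an interval of length at most $4n/H_j$. So the matrices that satisfy all these constraints have volume at most
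\begin{equation}\label{eq:onevol}
(4n)^{n^2}\prod_{j\le m}H_j^{-|R_j|}\,.
\end{equation}

Since $|R_j|-|I_j|\ge k\ge2m$, the product of \eqref{eq:count} and \eqref{eq:onevol} is at most $(208n)^{n^2}V^{-m}$. There are at most $4^{n^2}$ choices of the sets $I_j,R_j$. Summing over the powers of two $H_1,\dots,H_m$ with $V\ge n^{42n}$, we have
\[
\sum V^{-m}\le n^{-42n(m-1)}\sum V^{-1}\le2^mn^{-6n^2}\,.
\]
The total volume is at most $(1664n)^{n^2}n^{-6n^2}\le n^{-4n^2}$.
\end{proof}

\propext*
\begin{proof}
Call $\mM\in\Omega_n$ \emph{good} if $\beta(\mM)\le56n^5$ and both $\cS(\mM)^\circ$ and $\cS(\mM^\top)^\circ$ have volume at least $n^{-300n}$. By Lemmas~\ref{lem:beta} and~\ref{lem:polar} and by \eqref{eq:vn}, the good matrices have volume at least $\frac34v_n-2n^{-4n^2}\ge v_n/2$. Consider the matrices
\[
\mN=\begin{pmatrix}\mM&n^{-4}a\\ n^{-4}b^\top&\alpha\end{pmatrix},\qquad\mM\text{ good},\quad a\in\cS(\mM^\top)^\circ,\quad b\in\cS(\mM)^\circ,\quad\alpha\in[n^{-2},2n^{-2}]\,.
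\]
By Lemma~\ref{lem:border}, the principal minor of $\mN$ on $J\cup\{n+1\}$ is
\[
\det\mM_{JJ}\cdot\big(\alpha-n^{-8}b_J^\top\mM_{JJ}^{-1}a_J\big)\ge\det\mM_{JJ}\cdot(n^{-2}-112n^{-3})>0\,.
\]
Hence $\mN\in\Pm$. Moreover, $\|\mN\|\le1+4n^{-2}$, so $\mN/(1+4n^{-2})\in\Omega_{n+1}$. By Fubini's theorem,
\[
v_{n+1}\ge(1+4n^{-2})^{-(n+1)^2}\cdot\frac{v_n}2\cdot\big(n^{-4n}n^{-300n}\big)^2\cdot n^{-2}\ge n^{-610n}v_n\,.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{lemma}\label{lem:sigma}
A random sufficient matrix satisfies $\Pr[\sigma(\mM)>n^{2500}]\le2^{-n-2}$.
\end{lemma}
\begin{proof}
Let $t=n^{2500}$. Suppose that $x\in\cS(\mM)$ has $|x_j|>t$ for some $j$, and let $s=\mM x$. In the identity
\[
\sum_lx_l\mM_{\cdot l}-\sum_ls_le^l=\0\,,
\]
at most $n-k$ coefficients exceed $1$ in absolute value, and $x_j$ is one of them. The remaining terms sum to a vector of length at most $2n^2$. Dividing by $x_j$, we see that $\mM_{\cdot j}$ is within distance $2n^2/t$ of the span of fewer than $n-k$ other columns of $(\mM,\mI_n)$.

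There are at most $n4^n$ ways to choose $j$ and the indices of these columns. Fix one choice, and fix all columns of $\mM$ except $\mM_{\cdot j}$. The possible vectors $\mM_{\cdot j}\in[-1,1]^n$ then have volume at most $(2\sqrt n)^{n-k}(4n^2/t)^k$. The other columns consist of a principal submatrix in $\Omega_{n-1}$ and $n-1$ further entries in $[-1,1]$, so they range over a set of volume at most $2^nv_{n-1}$. Using Proposition~\ref{prop:extension} and $k\ge n/4$, we get
\[
\Pr[\sigma(\mM)>t]\le n8^n(4n^2)^n\,t^{-k}\,\frac{v_{n-1}}{v_n}\le n^{613n}t^{-n/4}\le2^{-n-2}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
By Lemma~\ref{lem:beta}, $\beta(\mM)\le28n^5/\eps$ except with probability $\eps/2$. By Lemma~\ref{lem:sigma}, both $\sigma(\mM)$ and $\sigma(\mM^\top)$ are at most $n^{2500}$, except with probability $2^{-n-1}\le\eps/2$. Lemma~\ref{lem:deterministic} now gives the claim with $C_0=5008$.
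\end{proof}

\thmmain*
\begin{proof}
Take $C=2C_0+3$, and combine Theorem~\ref{thm:gamma} with Lemma~\ref{lem:gamma}\eqref{it:kappa}.
\end{proof}

\section{Lemke's algorithm with a random covering vector}\label{sec:lemke}
Let $\mM\in\Pm$, and let $(x(p),s(p))$ be the unique solution to $\LCP(\mM,p)$. This map is positively homogeneous and continuous. It is linear on each of the $2^n$ complementary cones, which tile $\R^n$. We call an index $i$ \emph{degenerate at $p$} if $x_i(p)=s_i(p)=0$.

Lemke's algorithm with covering vector $\xi>\0$ follows the solution along the ray $q+\lambda\xi$ as $\lambda$ decreases to $0$; see \cite[Section 4.5]{cps}. Fix $q$. For almost every $\xi$, the points of the ray with $\lambda>0$ avoid the faces of codimension two and cross the facets transversally. The algorithm then makes one pivot for each $\lambda>0$ at which some index is degenerate, and one final pivot. Since the cones are convex, $\operatorname{piv}(\mM,q,\xi)\le1+2^n$.

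The next bound follows the approach of Brunsch and R\"oglin \cite{br} and of Dadush and H\"ahnle \cite{dh} to the shadow simplex method. They count the facets crossed by a random segment in a fan of well-conditioned cones.

\begin{lemma}\label{lem:lemke}
Let $\mM\in\Pm$, $\gamma=\gamma(\mM)$, and $q\in\R^n$. If $\xi$ is uniform in $[0,1]^n$, then
\[
\Ex_\xi\operatorname{piv}(\mM,q,\xi)\le1+n^3\gamma(1+\ln\gamma)\,.
\]
\end{lemma}
\begin{proof}
Put $\mu=1/\lambda$. Fix an index $i$, let $A=[n]\setminus\{i\}$, and condition on $\xi_A$. We bound the expected number of $\mu>0$ for which $i$ is degenerate at $\mu q+\xi$.

Let $\hat x(p_A)$ be the $x$-part of the solution to $\LCP(\mM_{AA},p_A)$. The index $i$ is degenerate at $p$ if and only if $p_i+\mM_{iA}\hat x(p_A)=0$. For $p=\mu q+\xi$, this says that
\[
\xi_i=\phi(\mu)\coloneqq-\mu q_i-\mM_{iA}\hat x(\mu q_A+\xi_A)\,.
\]
The function $\phi$ is piecewise linear with finitely many pieces, and it does not depend on $\xi_i$. So the expected number of solutions is the integral of $|\phi'(\mu)|$ over those $\mu>0$ with $\phi(\mu)\in[0,1]$.

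Take such a $\mu$ in the interior of a piece, and let $J\subseteq A$ be the basis defining $\hat x$ on that piece. Define the linear function
\[
\ell(w)\coloneqq w_i-\mM_{iJ}\mM_{JJ}^{-1}w_J\,,
\]
so that $\phi'(\mu)=-\ell(q)$. Each of the numbers $\ell(e^j)$ and $\ell(\mM_{\cdot j})$ is $0$, $1$, or an entry of $\PT_J(\mM)$ up to sign. Hence they are at most $\gamma$ in absolute value. Moreover, $\ell(\mM_{\cdot j})=0$ for $j\in J$, and $\ell(e^j)=0$ for $j\in A\setminus J$.

Let $\xi'\in[0,1]^n$ agree with $\xi$ on $A$ and have $\xi'_i=\phi(\mu)$. Put $p=\mu q+\xi'$. Then $\ell(p)=0$, the vector $x(p)$ is supported in $J$, and $s(p)$ is supported in $A\setminus J$. Our first bound on the slope is
\[
|\ell(q)|=|\ell(\xi')|/\mu\le n\gamma/\mu\,.
\]
For the second, put $\zeta_j\coloneqq x_j(q)+s_j(q)$, and write
\[
q=\sum_j\big(s_j(q)e^j-x_j(q)\mM_{\cdot j}\big)\,.
\]
Suppose that $\mu\zeta_j>n\gamma$. Since $\|p-\mu q\|_1\le n$, Lemma~\ref{lem:gamma}\eqref{it:lip} shows that whichever of $x_j$ and $s_j$ is positive at $\mu q$ is also positive at $p$. Then $\ell$ vanishes on the $j$-th term of the sum. Therefore $|\ell(q)|\le\gamma\sum_{j:\,\mu\zeta_j\le n\gamma}\zeta_j$. The two bounds together give
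\[
|\phi'(\mu)|\le\gamma\sum_{j:\,\mu\zeta_j\le n\gamma}\min\{n/\mu,\zeta_j\}\,.
\]
For $\zeta_j>0$, we have $\int_0^{n\gamma/\zeta_j}\min\{n/\mu,\zeta_j\}\,d\mu=n(1+\ln\gamma)$. Summing over $j$ and $i$ proves the lemma.
\end{proof}

\thmlemke*
\begin{proof}
Let $\bar\gamma=\min\{\gamma(\mM),2^n\}$. By Lemma~\ref{lem:lemke} and the bound $1+2^n$, the supremum is at most $1+n^3(n+1)\bar\gamma$. Theorem~\ref{thm:gamma} gives $\Pr[\gamma(\mM)>t]\le n^{C_0}/t$ for $1\le t\le2^n$. Integrating, $\Ex\,\bar\gamma\le1+n^{C_0+1}$.
\end{proof}

\section{Rescaling a typical sufficient matrix}\label{sec:lower}
In this section, $\mG$ has independent $N(0,1/n)$ entries, and probabilities are unconditional unless stated otherwise. The matrices
\[
\mS\coloneqq(\mG+\mG^\top)/\sqrt2\qquad\text{and}\qquad\mK\coloneqq(\mG-\mG^\top)/\sqrt2
\]
are independent, and their laws are invariant under orthogonal conjugation. The density of $\mS$ is proportional to $\exp(-n\operatorname{tr}(\mS^2)/4)$. We use three standard facts.

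\begin{enumerate}[(F1)]
\item The eigenvalues of $\mS$ have joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\exp(-n\sum_i\lambda_i^2/4)$. Their empirical measure satisfies a large deviation principle in the weak topology, with speed $n^2$ and a good rate function. The rate function vanishes only at the semicircle law on $[-2,2]$, and it is infinite at measures with an atom \cite{bag}, \cite[Section 2.6]{agz}.
\item Let $a\ge b$, and consider an $a\times b$ matrix with independent $N(0,1/n)$ entries. With probability at least $1-2e^{-nt^2/2}$, its singular values lie between $(\sqrt a-\sqrt b)/\sqrt n-t$ and $(\sqrt a+\sqrt b)/\sqrt n+t$ \cite{ds}. In particular, $\|\mS\|_2,\|\mK\|_2\le3$ with probability $1-o(1)$.
\item There is a constant $\theta\in(0,1/100]$ such that, with probability $1-o(1)$, all vectors $y$ in a uniformly random subspace of $\R^n$ of dimension at most $2\theta n$ satisfy $\|y\|_1\ge\frac34\sqrt n\|y\|_2$. This is Dvoretzky's theorem for $\ell_1^n$ \cite{flm}, as $\frac34<\sqrt{2/\pi}$.
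\end{enumerate}

We compare both probabilities of interest with the function
\[
g(\delta)\coloneqq\Pr[\mS\succeq-\delta\mI_n]\,.
\]
It is log-concave by Pr\'ekopa's theorem \cite{prekopa}, and $g(3)\ge1/2$ by (F2). Shifting the symmetric set $\{\|\mS\|_2\le3\}$ by $3\mI_n$ and using Jensen's inequality, we also get
\begin{equation}\label{eq:g0}
g(0)\ge e^{-9n^2/4}\Pr[\|\mS\|_2\le3]\ge e^{-3n^2}\,.
\end{equation}

\begin{lemma}\label{lem:rescalable}
For fixed $\tau,\delta>0$ and large $n$, we have $\Pr[\hks(\mG)<\tau]\le2(n^3+1)^ne^{40\tau n^2/\delta}g(\delta)$.
\end{lemma}
\begin{proof}
The event depends only on the direction of $\mG$, which is independent of $\|\mG\|_F$. At the cost of a factor $2$, we may thus restrict to $\|\mG\|_F\le2\sqrt n$. For a symmetric matrix, let $\nu$ denote the average of $\max\{0,-\lambda_i\}$ over its eigenvalues. For a positive vector $d\in\R^n$, define the symmetric matrix $\mS^d$ by
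\[
\mS^d_{ij}\coloneqq\frac{d_i\mG_{ij}+d_j\mG_{ji}}{\sqrt{d_i^2+d_j^2}}\,.
\]
For every fixed $d$, it has the same law as $\mS$.

Suppose that $\hk(\mD\mG)\le\tau$ for $\mD=\diag(d)$. We claim that $\nu(\mS^d)\le16\tau$. Take a unit vector $x$, and put $y_i(t)=e^{-t^2d_i^2}x_i$. By the formula $\int_0^\infty e^{-t^2a^2}dt=\sqrt\pi/(2a)$ and by \eqref{eq:handicap},
\[
x^\top\mS^dx=\frac4{\sqrt\pi}\int_0^\infty y(t)^\top\mD\mG y(t)\,dt\ge-\frac{16\tau}{\sqrt\pi}\sum_i\int_0^\infty d_i|y_i(t)|\,|\mG_iy(t)|\,dt\,.
\]
Substitute $u=td_i$ in the $i$-th integral, and define $\mG^{(u)}_{ij}\coloneqq\mG_{ij}e^{-u^2d_j^2/d_i^2}$. The Cauchy--Schwarz inequality gives
\[
x^\top\mS^dx\ge-\frac{16\tau}{\sqrt\pi}\int_0^\infty e^{-u^2}\|\mG^{(u)}x\|_2\,du\,.
\]
Now sum over orthonormal eigenvectors $x$ of $\mS^d$ with negative eigenvalues. The claim follows, since $\sum_x\|\mG^{(u)}x\|_2\le\sqrt n\|\mG^{(u)}\|_F\le2n$.

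Next, we discretize $d$. The coefficient $d_i/\sqrt{d_i^2+d_j^2}$ is a $1$-Lipschitz function of $\ln(d_j/d_i)$. It is within $e^{-n}$ of $0$ if this logarithm is at least $n$, and within $e^{-n}$ of $1$ if it is at most $-n$. Sort the numbers $\ln d_i$, and shorten every consecutive gap longer than $n$ to $n$. Then shift the minimum to $0$, and round down to multiples of $1/n$. The resulting vector $d'$ is one of at most $(n^3+1)^n$ vectors, and each coefficient has changed by at most $2/n$. So $\|\mS^d-\mS^{d'}\|_F\le8/\sqrt n$, and $\nu(\mS^{d'})\le17\tau$. By the union bound,
\[
\Pr[\hks(\mG)<\tau]\le2(n^3+1)^n\Pr[\nu(\mS)\le17\tau]\,.
\]

Finally, we move the eigenvalues of $\mS$ above $-\delta$. For $\lambda\ge-\delta/2$, put $f(\lambda)=\lambda$ and $w(\lambda)=1$. For $\lambda<-\delta/2$, put $f(\lambda)=-\delta+\delta^2/(4|\lambda|)$ and $w(\lambda)=\delta/(2|\lambda|)$. Then $f$ is an increasing map into $(-\delta,\infty)$, and
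\[
f'=w^2\,,\qquad|f(\lambda)|\le|\lambda|\,,\qquad|f(\lambda)-f(\lambda')|\ge w(\lambda)w(\lambda')|\lambda-\lambda'|\,.
\]
Apply $f$ to all eigenvalues. By (F1), the density at the image, multiplied by the Jacobian determinant, is at least the original density times
\[
\prod_iw(\lambda_i)^{n+1}\ge\exp\big(-2n(n+1)\nu(\mS)/\delta\big)\,.
\]
Hence $g(\delta)\ge e^{-40\tau n^2/\delta}\Pr[\nu(\mS)\le17\tau]$.
\end{proof}

\begin{lemma}\label{lem:indefinite}
There is a constant $\delta\in(0,1)$ such that $\Pr[\mG\in\Pm]\ge g(\delta)/2$ for all large $n$.
\end{lemma}
\begin{proof}
Let $\rho>0$ be a small constant, put $\delta=\rho^4$, and condition on $\mS\succeq-\delta\mI_n$. Let $U$ be the span of the eigenvectors of $\mS$ with eigenvalues in $Z_\rho\coloneqq[-\rho^2,\rho^2]\cup[\rho^{-2},\infty)$. The eigenvalues on $U^\perp$ then lie in $(\rho^2,\rho^{-2})$.

The probability measures giving mass at least $\theta$ to $Z_\rho$ form a closed set. As $\rho\to0$, these sets decrease to a set of measures with an atom at $0$. Since the rate function in (F1) is good, its infimum over them tends to infinity. For small $\rho$, the event $\dim U>\theta n$ thus has unconditional probability at most $e^{-4n^2}$. By \eqref{eq:g0}, its conditional probability is $o(1)$.

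The conditioning does not affect $\mK$. Given $\mS$, the block of $\mK$ mapping $U$ to $U^\perp$ has independent $N(0,1/n)$ entries. Also, the conditional law of $(\mS,\mK)$ is invariant under orthogonal conjugation, so the subspace $W\coloneqq U+\mK U$ is uniformly distributed given its dimension. By (F2) and (F3), the following hold with conditional probability $1-o(1)$:
\[
\|\mK\|_2\le3\,,\qquad\dist(\mK y,U)\ge\tfrac12\|y\|_2\quad\forall y\in U\,,\qquad\|y\|_1\ge\tfrac34\sqrt n\|y\|_2\quad\forall y\in W\,.
\]
We show that these properties imply $\mG\in\Pm$. Otherwise, there is a unit vector $x$ such that $s\coloneqq(\mS+\mK)x$ satisfies $x\circ s\le\0$. Then
\begin{equation}\label{eq:small}
0\le\sum_i|x_is_i|=-x^\top\mS x\le\delta\,.
\end{equation}
Write $x=x'+x''$ with $x'\in U$ and $x''\in U^\perp$. Since $x^\top\mS x\le0$ and $\mS\succeq-\delta\mI_n$, we have $(x'')^\top\mS x''\le\rho^4$. Hence $\|x''\|_2\le\rho$ and $\|\mS x''\|_2\le\rho$. The vector $s'\coloneqq(\mS+\mK)x'$ lies in $W$ and satisfies
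\[
\|s-s'\|_2\le4\rho\,,\qquad\|s'\|_2\ge\dist(\mK x',U)\ge\tfrac13\,.
\]
Let $|y|$ denote the vector of absolute values of $y$. As $x',s'\in W$, both $|x'|$ and $|s'|$ make an angle of at most $\arccos\frac34<42^\circ$ with the all-ones vector. For small $\rho$, the corresponding angles for $|x|$ and $|s|$ are at most $43^\circ$, and $\|s\|_2\ge\frac14$. Therefore $\sum_i|x_is_i|\ge\frac14\cos86^\circ>\frac1{100}$. This contradicts \eqref{eq:small} for small $\rho$.
\end{proof}

\thmlower*
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:indefinite}, and let $\eta=\delta/(6-\delta)$, so that $\delta=(1-\eta)\frac\delta2+3\eta$. Log-concavity gives $g(\delta)\ge g(\delta/2)^{1-\eta}/2$. The measures supported on $[-1,\infty)$ form a closed set that does not contain the semicircle law. So (F1) gives $g(\delta/2)\le e^{-c_0n^2}$ for some constant $c_0>0$. Applying Lemma~\ref{lem:rescalable} with $\delta/2$, we obtain
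\[
\frac{\Pr[\hks(\mG)<\tau]}{\Pr[\mG\in\Pm]}\le8(n^3+1)^ne^{80\tau n^2/\delta}g(\delta/2)^\eta\le\exp\Big(-\big(c_0\eta-80\tau/\delta-o(1)\big)n^2\Big)\,.
\]
The theorem follows by taking $\tau=c_0\eta\delta/160$ and $c=\min\{\tau,c_0\eta/4\}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
We showed that sufficient matrices with a superpolynomial handicap number occupy a vanishing fraction of the volume, and that rescaling almost never makes a Gaussian sufficient matrix PSD. The worst-case complexity of sufficient LCPs remains open.

Our proof gives an exponent $C$ of about $10^4$ in Theorem~\ref{thm:main}, so the result is qualitative. We did not try to optimize it, and we expect the true exponent to be small. We do not know whether $\hks(\mM)$ tends to infinity for a random sufficient matrix, or whether rescaling typically gains more than a constant factor.

One can also ask about discrete models, such as a uniformly random sufficient matrix with entries in $\{0,\pm1\}$. Our volume arguments do not apply there. Triangular matrices have positive probability in this model, and it would be interesting to know whether $\hk$ and $\hks$ are then typically far apart.

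\end{document}
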